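\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=25mm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hth}{\widehat{\vartheta}}
\newcommand{\tth}{\widetilde{\vartheta}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\par\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
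\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Unstable roots and the risk of estimation for linear}\\[2mm]
{\bfseries\Large stochastic differential equations with time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}:
62F12, 62C20, 62M09, 34K50.}
\footnotetext{\textit{Key words and phrases\/}: time delay; explosive process;
characteristic roots; maximum likelihood estimator; mean squared error;
minimax bound; penalised likelihood.}

\begin{abstract}
A path of the equation
\[
 \dd X(t)=\vartheta\int_{[-r,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t)
\]
is recorded up to time $T$, the signed measure $a$ being known. In the
explosive case, the local asymptotic theory for $\vartheta$ involves only the
rightmost characteristic roots. We show that the risk depends on the other
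unstable roots as well. If $v_1\geq\dots\geq v_N>0$ are the real parts of the
unstable roots and $p\leq N$ is an integer, then the $p$-th absolute moment of
the error of the maximum likelihood estimator decays with exponent
$v_1+\dots+v_p$. We determine the exact order of this moment for every $a$,
every explosive $\vartheta$ and every real $p>0$, and we prove a lower bound
with sharp constant for arbitrary estimators. Under a non-degeneracy condition,
maximum likelihood attains the bound if and only if $p<N$ or $p=N=1$, and it
loses a factor of order $T^{p/2}$ if $p>N$. When $a$ is not concentrated at
$0$, adding $T$ times the sum of the unstable roots to the log-likelihood gives
an estimator which attains the bound for all $p$ simultaneously, outside a
discrete set of parameters.
\end{abstract}

\section{Introduction}

Let $a\ne0$ be a finite signed measure on $[-r,0]$, let $X_0$ be a
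deterministic continuous function on $[-r,0]$, and let $W$ be a standard Wiener
process. We are concerned with estimating $\vartheta\in\RR$ from the solution
of
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t)=\vartheta Y(t)\,\dd t+\dd W(t), & t\geq0,\\
  X(t)=X_0(t), & t\in[-r,0],
 \end{cases}
 \qquad Y(t):=\int_{[-r,0]}X(t+u)\,a(\dd u),
\end{equation}
observed on $[-r,T]$, as $T\to\infty$.

Gushchin and K\"uchler \cite{GK} related the local structure of the likelihood
to the characteristic roots for a two-parameter equation with a single delay.
The model \eqref{SDDE} is due to Benke and Pap \cite{BP}; see \cite{BP2} for
nearly unstable families. In the explosive case they proved local asymptotic
mixed normality (LAMN) or, for commensurable frequencies, its periodic version
(PLAMN). Their scaling $r_{\vartheta,T}$ and their limit experiments are built
from the rightmost roots alone. A delay equation, however, may have any finite
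number of roots in the right half-plane. With only one parameter to estimate,
do the remaining ones have any statistical meaning?

It turns out that they determine the risk. For instance, the mean squared error
of the maximum likelihood estimator (MLE) decays with exponent $v_1+v_2$, where
$v_1\geq v_2$ are the two largest real parts of unstable roots, whereas
$r_{\vartheta,T}^2$ decays with exponent $2v_1$. Theorems \ref{order} and
\ref{const} give the asymptotics of all absolute moments of the error, with no
restriction on multiplicities or frequencies. Theorem \ref{lower} is a lower
bound for arbitrary estimators, and Theorem \ref{eff} shows that a penalised
MLE attains it. The ordinary MLE does so, roughly speaking, only for moments
of order less than the number of unstable roots, see Corollary \ref{iff}.
The reason is that a moment of high order comes from the exponentially rare
paths on which several unstable modes fail to grow. Limit experiments do not
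see these paths.

The closest results known to us concern a single root. Le Breton and Pham
\cite{LP} found the asymptotic bias of least squares for the Gaussian AR(1)
process, including the explosive case. Bercu, Coutin and Savy \cite{BCS} proved
sharp large deviations for the MLE of the explosive Ornstein--Uhlenbeck
process, with a rate function that has a flat piece. The order
$\sqrt T\ee^{-v_1T}$, which we obtain when there is one unstable root, already
occurs in these works. For stationary models, moment convergence is commonly
derived from negative moments of the observed information, see Chan and Ing
\cite{CI}, and we use this idea as well. Lemma \ref{bode} is a variant of
Bode's sensitivity integral \cite{FL}, and the contrast behind our penalised
estimator is that of Whittle \cite{Wh}. Averaging over the parameter to exclude
superefficiency goes back to Le Cam, see \cite{LY}.

We recall some facts from \cite{BP}. Put
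\[
 \ha(z):=\int_{[-r,0]}\ee^{zu}\,a(\dd u),\quad
 h_\vartheta(z):=z-\vartheta\ha(z),\quad
 F(z):=\frac{z}{\ha(z)},\quad
 G:=\frac{\ha}{h_\vartheta}=\frac1{F-\vartheta}.
\]
The zeros of $h_\vartheta$ are the characteristic roots. Every half-plane
$\{\Re z\geq\alpha\}$ contains finitely many of them, and their total number is
infinite unless $\vartheta=0$ or $a$ is concentrated at $0$. A non-zero root of
multiplicity $m$ is a pole of $G$ of order $m$. A root with $\Re\lambda\geq0$
satisfies $|\lambda|\leq|\vartheta|\,\|a\|$, where $\|a\|$ is the total
variation. Let $x_{0,\vartheta}$ be the fundamental solution of the
deterministic equation, extended by zero to $(-\infty,0)$, and put
\[
 y(t):=\int_{[-r,0]}x_{0,\vartheta}(t+u)\,a(\dd u),\qquad t\in\RR .
\]
This function is locally bounded, vanishes for $t<0$, and has Laplace transform
$G$. By variation of constants, $Y(t)=\EE Y(t)+\int_0^ty(t-s)\,\dd W(s)$ for
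$t\geq0$. The next lemma is contained in formulas (4.1) and (4.2) of \cite{BP}.

\begin{Lem}\label{res}
For $t\geq r$,
\[
 \EE Y(t)=y(t)X_0(0)
 +\vartheta\int_{[-r,0]}\int_u^0y(t+u-s)X_0(s)\,\dd s\,a(\dd u).
\]
For every $\alpha\in\RR$, we have
$y(t)=\sum_{\Re\lambda\geq\alpha}\Res_{z=\lambda}\ee^{zt}G(z)+o(\ee^{\alpha t})$
as $t\to\infty$.
\end{Lem}

Let $\lambda_1,\dots,\lambda_N$ be the \emph{unstable} roots, i.e., those with
positive real part, repeated according to multiplicity and ordered so that
$v_j:=\Re\lambda_j$ is non-increasing. Put $v_j:=0$ for $j>N$, and
\[
 S=S(\vartheta):=v_1+\dots+v_N,\qquad
 \beta:=\sum_{\Re\lambda>0}\Res_{z=\lambda}G(z).
\]
By Rouch\'e's theorem, $S$ is continuous on $\RR$. We call $\vartheta$
\emph{explosive} if $N\geq1$; this is the case $v^*_\vartheta>0$ of \cite{BP}.

Let $d$ be the highest order of a pole of $G$ on $\ii\RR$. If there is no such
pole, we put $d:=0$ and call $\vartheta$ \emph{regular}. A bounded interval
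contains only finitely many non-regular points. Indeed, such a point has the
form $\vartheta=F(\ii\omega)$. If $\omega\ne0$, then
$|\omega|\leq|\vartheta|\,\|a\|$, and $\omega$ is a zero of the non-zero entire
function $\int\cos(\omega u)\,a(\dd u)$. For regular $\vartheta$ we put
\[
 I:=\frac1{2\pi}\int_\RR|G(\ii\omega)|^2\,\dd\omega,\qquad
 I^*:=\frac1\pi\int_\RR(\Re G(\ii\omega))^2\,\dd\omega .
\]
We shall see in Lemma \ref{bode} that then $I^*>0$ and $\beta=S'(\vartheta)$.

Dependence on $\vartheta$ and $T$ is often suppressed. Unless stated otherwise,
limits refer to $T\to\infty$ and estimates hold for large $T$. The letter $C$
denotes positive constants independent of $T$. We write $\sim$ if a ratio tends
to $1$, and $\asymp$ if it stays in $[1/C,C]$. Finally, $Z$ is a standard
normal variable and $\gamma_p:=\EE|Z|^p$.

\section{Likelihood and unstable modes}

The laws $\PP_\theta$, $\theta\in\RR$, of the observation are equivalent, and
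by \cite[Lemma 2.1]{BP},
\[
 \ell_T(\theta):=\log\frac{\dd\PP_\theta}{\dd\PP_0}
 =\theta\int_0^TY(t)\,\dd X(t)-\frac{\theta^2}2J,\qquad
 J:=\int_0^TY(t)^2\,\dd t .
\]
Under $\PP_\vartheta$, with $M:=\int_0^TY(t)\,\dd W(t)$, we have
$\ell_T(\vartheta+\delta)-\ell_T(\vartheta)=\delta M-\delta^2J/2$. Hence the
MLE $\hth_T$ satisfies $\hth_T-\vartheta=M/J$. We compare it with
\begin{equation}\label{pen}
 \tth_T:=\text{the smallest maximiser of }
 \theta\mapsto\ell_T(\theta)+TS(\theta)\text{ on }\RR ,
\end{equation}
which exists since $S(\theta)=O(|\theta|^{3/2})$ as $|\theta|\to\infty$, by
Lemma \ref{bode}.

The sum of the principal parts of $G$ at the unstable roots is a real rational
function of degree $N$. It has a minimal realisation $c^\top(z-B)^{-1}b$ with
$B\in\RR^{N\times N}$ and $b,c\in\RR^N$, see \cite{Ka}. Thus
\[
 \sum_{\Re\lambda>0}\Res_{z=\lambda}\ee^{zt}G(z)=c^\top\ee^{Bt}b,\qquad
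 c^\top b=\beta,\qquad \det\ee^{BT}=\ee^{ST}.
\]
The matrix $B$ has one Jordan block for each distinct unstable root, and
\[
 P_T:=\int_0^T\ee^{-Bt}bb^\top\ee^{-B^\top t}\,\dd t,\qquad
 Q_T:=\int_0^T\ee^{-B^\top t}cc^\top\ee^{-Bt}\,\dd t
\]
converge to positive definite matrices $P$ and $Q$. We take $B$ block diagonal,
with one block for each value of the real part, in decreasing order. Put
\begin{gather*}
 u_0:=X_0(0)b+\vartheta\int_{[-r,0]}\int_u^0\ee^{B(u-s)}b\,X_0(s)\,\dd s\,a(\dd u),
 \qquad U:=u_0+\int_0^T\ee^{-Bs}b\,\dd W(s),\\
 V:=\ee^{BT}U,\qquad
 \rho^2:=\int_0^T(c^\top\ee^{Bt}U)^2\,\dd t=V^\top Q_TV .
\end{gather*}
So $U$ is normal with mean $u_0$ and covariance $P_T$, and $\rho^2$ is the
information carried by the unstable modes. It does not depend on the
realisation. If $N=0$, all these vectors are absent and $\rho=\beta=0$. The
benchmark for the risk is the $N$-dimensional Gaussian integral
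\begin{equation}\label{psi}
 \psi_p=\psi_{p,T}(\vartheta):=\EE R^{-p},\qquad R:=\sqrt{\rho^2+\tau^2},\qquad
 \tau:=\begin{cases}\sqrt{I^*T}&\text{if }d=0,\\ T^d&\text{if }d\geq1.\end{cases}
\end{equation}

\section{Asymptotics of the risk}

To each distinct unstable root $\lambda$, of multiplicity $m$, attach the $m$
functions
\[
 T^{m-1}\ee^{T\Re\lambda},\quad T^{m-3}\ee^{T\Re\lambda},\quad\dots,\quad
 T^{1-m}\ee^{T\Re\lambda}.
\]
Let $s_1\geq\dots\geq s_N$ be all these functions, ordered for large $T$, and
put $s_j:=\tau$ for $j>N$. Note that $T^{-1}\log s_j\to v_j$ and
$s_1\cdots s_N=\ee^{ST}$.

\begin{Thm}\label{order}
Let $\vartheta$ be explosive, $p>0$ and $n:=\lfloor p\rfloor$. Then
\begin{equation}\label{psiorder}
 \psi_p\asymp
 \begin{cases}
  (s_1\cdots s_n\,s_{n+1}^{p-n})^{-1}&\text{if }p>n,\\[1mm]
  (s_1\cdots s_n)^{-1}\bigl(1+\log(s_n/s_{n+1})\bigr)&\text{if }p=n.
 \end{cases}
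\end{equation}
If $p<N$, then
\begin{equation}\label{small}
 \EE_\vartheta|\hth_T-\vartheta|^p\sim\gamma_p\psi_p
 \sim\gamma_p\,\EE_\vartheta J^{-p/2}.
\end{equation}
If $p\geq N$, then
\begin{equation}\label{large}
 \EE_\vartheta|\hth_T-\vartheta|^p\asymp
 \begin{cases}
  \psi_p+T^{N/2}\ee^{-ST}&\text{if $\vartheta$ is regular and }S'(\vartheta)\ne0,\\
  \psi_p&\text{otherwise.}
 \end{cases}
\end{equation}
In all cases,
\begin{equation}\label{exponent}
 -\frac1T\log\EE_\vartheta|\hth_T-\vartheta|^p\to v_1+\dots+v_n+(p-n)v_{n+1}.
\end{equation}
\end{Thm}

Thus the moments of the error determine the number of unstable roots and all
their real parts. To describe the constants, let $n\leq N$ satisfy
$v_n>v_{n+1}$. Let the superscript $[n]$ select the first $n$ coordinates of a
vector, or the upper left $n\times n$ corner of a matrix, and put
\[
 \kappa_n:=2^{-n/2}\det\bigl(P^{[n]}Q^{[n]}\bigr)^{-1/2}
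 \exp\Bigl(-\tfrac12(u_0^{[n]})^\top(P^{[n]})^{-1}u_0^{[n]}\Bigr).
\]

\begin{Thm}\label{const}
Let $\vartheta$ be explosive. If $n\in\{1,\dots,N\}$ and $v_n>v_{n+1}$, then
\begin{equation}\label{gap}
 \psi_n\sim\frac{2\kappa_n}{\Gamma(n/2)}\,(v_n-v_{n+1})\,
 T\,\ee^{-(v_1+\dots+v_n)T}.
\end{equation}
If $\vartheta$ is regular and $p>N$, then
\begin{equation}\label{psilarge}
 \psi_p\sim\kappa_N\frac{\Gamma((p-N)/2)}{\Gamma(p/2)}\,(I^*T)^{(N-p)/2}\ee^{-ST}.
\end{equation}
If $\vartheta$ is regular, $S'(\vartheta)\ne0$ and $p\geq N$, then
\begin{equation}\label{mlelarge}
 \EE_\vartheta|\hth_T-\vartheta|^p\sim\gamma_p\psi_p
 +\kappa_N\frac{\Gamma(p-N/2)}{\Gamma(p)}
 \Bigl|\frac{S'(\vartheta)}{I}\Bigr|^p(IT)^{N/2}\ee^{-ST}.
\end{equation}
\end{Thm}

\begin{Thm}\label{lower}
For every $p>0$, every family $(\check\vartheta_T)$ of estimators and every
bounded Borel set $E\subset\RR$, with Lebesgue measure $|E|$,
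\[
 \liminf_{T\to\infty}\int_E
 \frac{\EE_\theta|\check\vartheta_T-\theta|^p}{\psi_{p,T}(\theta)}\,\dd\theta
 \geq\gamma_p|E| .
\]
In particular, if $|E|>0$, then
$\liminf_{T\to\infty}\sup_{\theta\in E}
\EE_\theta|\check\vartheta_T-\theta|^p/\psi_{p,T}(\theta)\geq\gamma_p$.
\end{Thm}

So the risk $\gamma_p\psi_p$ cannot be improved on any set of positive measure.
We call an estimator \emph{$p$-efficient} at $\vartheta$ if
$\EE_\vartheta|\check\vartheta_T-\vartheta|^p\sim\gamma_p\psi_{p,T}(\vartheta)$.

\begin{Thm}\label{eff}
If $a$ is not concentrated at $0$, then the estimator \eqref{pen} is
$p$-efficient for every $p>0$ at every regular $\vartheta$, explosive or not.
\end{Thm}

The following is immediate from Theorems \ref{order} and \ref{const}.

\begin{Cor}\label{iff}
Let $\vartheta$ be explosive and regular, with $S'(\vartheta)\ne0$. The MLE is
$p$-efficient at $\vartheta$ if and only if $p<N$ or $p=N=1$. In the other
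cases, the ratio $\EE_\vartheta|\hth_T-\vartheta|^p/(\gamma_p\psi_p)$ tends to
$1+S'(\vartheta)^2/(2Iv_2)$ if $p=N=2$, has order $T^{N/2-1}$ if $p=N\geq3$,
and has order $T^{p/2}$ if $p>N$.
\end{Cor}

For $N=1$ the condition $S'(\vartheta)\ne0$ is automatic, since $\beta$ is then
the residue at a simple pole.

\begin{Rem}
The scaling in \cite{BP} is $r_{\vartheta,T}=1/s_1$. Among the distinct
rightmost roots, let $\nu$ be the number of those with the largest
multiplicity. Then $s_1=\dots=s_\nu$ and $s_\nu/s_{\nu+1}\to\infty$. Hence the
$p$-th absolute moment of $(\hth_T-\vartheta)/r_{\vartheta,T}$ stays bounded if
and only if $p<\nu$. A mean squared error of order $r_{\vartheta,T}^2$ requires
at least three such roots.
\end{Rem}

\begin{Rem}
Take $\dd X(t)=\vartheta X(t-1)\,\dd t+\dd W(t)$. The non-regular points are
$0$ and $-\pi/2$, $3\pi/2$, $-5\pi/2$, and so on. A non-zero root with
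$\Re\lambda\geq0$ satisfies
$\vartheta\,\dd\lambda/\dd\vartheta=\lambda/(1+\lambda)$, which has positive
real part. So these roots move to the right as $|\vartheta|$ grows, and
$S'\ne0$ at regular explosive points. For squared error we obtain the following
table.
\begin{center}
\begin{tabular}{c|c|l}
 range of $\vartheta$ & $N$ & risk of the MLE divided by $\psi_2$\\ \hline
 $(-\infty,-5\pi/2)$ & $\geq4$ & tends to $1$\\
 $(-5\pi/2,-\pi/2)$ & $2$ & tends to a constant larger than $1$\\
 $(0,3\pi/2)$ & $1$ & has order $T$\\
 $(3\pi/2,\infty)$ & $\geq3$ & tends to $1$
\end{tabular}
\end{center}
The model is LAMN on the whole of $(0,\infty)$, so the local theory gives no
sign of the change at $3\pi/2$.
\end{Rem}

\begin{Rem}
Theorem \ref{eff} excludes only the Ornstein--Uhlenbeck process, for which
$|h_\vartheta|=|h_{-\vartheta}|$ on $\ii\RR$. If $a$ is the unit mass at $0$
and $\vartheta$ is known to be positive, the same proof applies to the
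maximiser over $\theta\geq0$, which is $(\hth_T+T/J)^+$. For $X_0=0$, its mean
squared error is asymptotic to
$2\sqrt\pi\,\vartheta^{3/2}T^{-1/2}\ee^{-\vartheta T}$. That of the MLE is
asymptotically $\vartheta T$ times as large.
\end{Rem}

\section{Proofs}

We separate the unstable modes in the usual way, by solving for them backwards
in time. Put
\[
 k(t):=y(t)-c^\top\ee^{Bt}b,\quad t\in\RR,\qquad
 g(t):=\EE Y(t)-c^\top\ee^{Bt}u_0,\quad t\geq0 .
\]
Both functions are locally bounded, and $k$ decays exponentially at $-\infty$.
By Lemma \ref{res}, both decay exponentially at $+\infty$ if $d=0$. If
$d\geq1$, then
\begin{equation}\label{kcrit}
 g(t)=O(t^{d-1}),\qquad
 k(t)=t^{d-1}\sum_j\alpha_j\ee^{\ii\omega_jt}+o(t^{d-1})\qquad
 \text{as }t\to\infty,
\end{equation}
where the sum is finite and non-empty, the $\omega_j$ are distinct and
$\alpha_j\ne0$.

If $d=0$, the Fourier transform of $k$ is $G(\ii\omega)$. Indeed, the negative
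half-line contributes $c^\top(\ii\omega-B)^{-1}b$, and the positive half-line
contributes the rest of $G(\ii\omega)$, by analytic continuation of the Laplace
transform. Plancherel's theorem gives
\begin{equation}\label{planch}
 I=\int_\RR k(t)^2\,\dd t,\qquad I^*=\int_0^\infty(k(t)+k(-t))^2\,\dd t .
\end{equation}

Let $K$ be the operator on $L^2[0,T]$ with kernel $k(t-s)$. For $t\in[0,T]$,
\begin{equation}\label{Ydec}
 Y(t)=c^\top\ee^{Bt}U+Y_0(t),\qquad Y_0(t):=g(t)+\int_0^Tk(t-s)\,\dd W(s).
\end{equation}
Write $\mathcal I_1,\mathcal I_2$ for the single and double Wiener--It\^o
integrals on $[0,T]$. Then $M=\mathcal I_1(\EE Y)+\mathcal I_2(y(t-s))$. We
insert $y(t-s)=c^\top\ee^{Bt}\ee^{-Bs}b+k(t-s)$ and use the product formula
$\mathcal I_2(f_1\otimes f_2)
=\mathcal I_1(f_1)\mathcal I_1(f_2)-\langle f_1,f_2\rangle$.
Together with \eqref{Ydec}, this gives
\begin{equation}\label{MJ}
 M=V^\top\eta-T\beta+M_0,\qquad J=\rho^2+2V^\top\zeta+J_0,\qquad
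 |\sqrt J-\rho|\leq\sqrt{J_0},
\end{equation}
where
\begin{gather*}
 \eta:=\int_0^T\ee^{B^\top(t-T)}c\,\dd W(t),\qquad
 \zeta:=\int_0^T\ee^{B^\top(t-T)}c\,Y_0(t)\,\dd t,\\
 M_0:=\mathcal I_1(g)+\mathcal I_2(k(t-s)),\qquad
 J_0:=\int_0^TY_0(t)^2\,\dd t .
\end{gather*}
The term $-T\beta$ causes the inefficiency of the MLE, and the penalty in
\eqref{pen} cancels it.

Note that $|V|\leq C\rho$. Let $\|\cdot\|_2$ be the norm of $L^2(\PP)$. Since
$\int_0^Tg^2+\|K\|_\HS^2=O(\tau^2)$, we have
\begin{equation}\label{L2a}
 \|M_0\|_2=O(\tau),\qquad\|J_0\|_2\leq\sqrt3\,\EE J_0=O(\tau^2).
\end{equation}
If $d=0$, then $\|K\|\leq k_1:=\int_\RR|k|$, $\|K\|_\HS^2=IT+O(1)$, and
$\|Y_0(t)\|_2$ is bounded. The variance of $J_0$ is
$2\|K^*K\|_\HS^2+4\|K^*g\|^2=O(T)$. Hence
\begin{equation}\label{L2b}
 \|\zeta\|_2=O(1),\qquad\|J_0-IT\|_2=O(\sqrt T)\qquad\text{if }d=0 .
\end{equation}

The first lemma is deterministic and describes the penalty.

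\begin{Lem}\label{bode}
Let $\vartheta$ be regular, and define $D:\RR\to\RR$ by
\[
 S(\vartheta+\delta)=S(\vartheta)+\beta\delta+\tfrac12I\delta^2-D(\delta).
\]
Then $I^*>0$, $D(\delta)=\frac12I^*\delta^2+O(|\delta|^3)$ as $\delta\to0$, and
$D(\delta)\geq\frac12I\delta^2-C|\delta|^{3/2}$ for all $\delta$. If $a$ is not
concentrated at $0$, then $D(\delta)\geq\delta^2/C$ for all $\delta$.
\end{Lem}

\noindent{\bf Proof.}
Suppose first that $\vartheta+\delta$ is regular. Then
$1-\delta G=h_{\vartheta+\delta}/h_\vartheta$ has no zeros or poles on
$\ii\RR$. Put $H:=(1-\delta G)\ee^{\delta G}$. Since
$\log|H(\ii\omega)|=O(\omega^{-2})$, integration by parts gives
\[
 \frac1{2\pi}\int_\RR\log|H(\ii\omega)|\,\dd\omega
 =-\lim_{L\to\infty}\Re\frac1{2\pi\ii}\int_{-\ii L}^{\ii L}
 z\frac{H'(z)}{H(z)}\,\dd z .
\]
We close the contour by the right half of the circle $|z|=L$. We have
$H'/H=-\delta^2GG'/(1-\delta G)$ and $G'=(z\ha'-\ha)/h_\vartheta^2$. So the
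integral over the arc is at most
$C\int_{-\pi/2}^{\pi/2}(|\ha'(L\ee^{\ii\phi})|+L^{-1})\,\dd\phi$ in modulus.
This tends to $0$ by dominated convergence, as
$\ha'(z)=\int u\ee^{zu}a(\dd u)$. Next,
\[
 z\frac{H'}H=z\frac{h'_{\vartheta+\delta}}{h_{\vartheta+\delta}}
 -z\frac{h'_\vartheta}{h_\vartheta}+\delta(zG)'-\delta G .
\]
The contour runs clockwise, so the residue theorem yields
\[
 \frac1{2\pi}\int_\RR\log|H(\ii\omega)|\,\dd\omega
 =S(\vartheta+\delta)-S(\vartheta)-\beta\delta .
\]
Since $\log|(1-z)\ee^z|\leq C|z|^{3/2}$ on $\CC$ and $|G|^{3/2}$ is integrable
on $\ii\RR$, we get $D(\delta)\geq\frac12I\delta^2-C|\delta|^{3/2}$. By
continuity, this holds for all $\delta$. The last display can also be written
as
\begin{equation}\label{IS}
 D(\delta)=\frac1{4\pi}\int_\RR\bigl(x(\omega)-1-\log x(\omega)\bigr)\,\dd\omega,
 \qquad x(\omega):=|1-\delta G(\ii\omega)|^2 .
\end{equation}
Taylor's formula gives the expansion at $0$. By Fatou's lemma, \eqref{IS} holds
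with ``$\geq$'' when $\vartheta+\delta$ is not regular.

If $I^*=0$, then $\Re F\equiv\vartheta$ on $\ii\RR$. If $D(\delta)=0$ for some
$\delta\ne0$, then $x\equiv1$, that is, $\Re F\equiv\vartheta+\delta/2$ on
$\ii\RR$. In either case $F(z)+F(-z)$ equals a real constant $\theta_0$ on
$\CC$. If $a$ is not concentrated at $0$, then $F=1$ has infinitely many
solutions in the left half-plane. Their negatives are unstable roots of
$h_{\theta_0-1}$, which is impossible. So $I^*>0$ and $D>0$ off the origin, and
the behaviour of $D$ at $0$ and at infinity gives $D(\delta)\geq\delta^2/C$.
If $a$ is concentrated at $0$, then $\Re F\equiv0$ on $\ii\RR$ and
$\vartheta\ne0$, so again $I^*>0$.
\proofend

\begin{Lem}\label{ball}
Let $N\geq1$ and $\rho(u):=|Q_T^{1/2}\ee^{BT}u|$. For each $\varepsilon>0$,
uniformly in $x>0$,
\begin{equation}\label{sb}
 \PP(\rho\leq x)\asymp\int_{\{\rho(u)\leq x\}}\ee^{-\varepsilon|u|^2}\,\dd u
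 \asymp\prod_{j=1}^N\min(1,x/s_j).
\end{equation}
Moreover, \eqref{psiorder} holds.
\end{Lem}

\noindent{\bf Proof.}
Let $\mathcal N$ be a nilpotent Jordan block of size $m$. After a fixed change
of basis, $\ee^{\mathcal NT}$ is the restriction of the $(m-1)$-th tensor power
of $\bigl(\begin{smallmatrix}1&T\\0&1\end{smallmatrix}\bigr)$ to symmetric
tensors. This $2\times2$ matrix equals
$O_1\operatorname{diag}(\sigma,1/\sigma)O_2$ with orthogonal $O_1,O_2$ and
$\sigma\sim T$. Tensor powers of $O_1,O_2$ act isometrically on symmetric
tensors, so the restriction has singular values
$\sigma^{m-1},\sigma^{m-3},\dots,\sigma^{1-m}$. By the Jordan form of $B$, the
$j$-th singular value of $Q_T^{1/2}\ee^{BT}$ therefore has order $s_j$.

After a rotation, the ellipsoid $\{\rho(u)\leq x\}$ thus lies between two
centred boxes with sides of order $x/s_j$. This proves the second relation in
\eqref{sb}. The first one follows, since the density $\varphi_T$ of $U$
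satisfies $C^{-1}\ee^{-C|u|^2}\leq\varphi_T(u)\leq C\ee^{-|u|^2/C}$. Finally,
\[
 \psi_p\asymp\EE\max(\rho,\tau)^{-p}
 \asymp\int_\tau^\infty x^{-p}\prod_{j=1}^N\min(1,x/s_j)\,\frac{\dd x}x
 =\sum_{j=0}^N\int_{s_{j+1}}^{s_j}\frac{x^{j-p}}{s_1\cdots s_j}\,\frac{\dd x}x,
\]
where $s_0:=\infty$. As a function of $\log x$, the integrand is continuous,
increases exponentially on the pieces with $j>p$, decreases exponentially on
those with $j<p$, and is constant if $j=p$. This gives \eqref{psiorder}.
\proofend

We now change the measure so that the paths responsible for the risk become
typical. A \emph{tilt} is a family of probability measures
\[
 \dd\PP^*=\frac{f_T(\rho)}{\EE f_T(\rho)}\,\dd\PP
\]
with positive, bounded, non-increasing functions $f_T$. The \emph{$p$-tilt} is
given by $f_T(\rho)=R^{-p}$. For it, and for any random variable $\chi$,
\begin{equation}\label{tiltid}
 \EE|\chi|^p=\psi_p\,\EE^*|R\chi|^p .
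\end{equation}
A tilt does not change conditional distributions given $U$. We write
$\chi_T=O^*(1)$ if $\limsup\EE^*|\chi_T|^q<\infty$ for all $q>0$, and
$\chi_T=o^*(1)$ if $\EE^*|\chi_T|^q\to0$ for all $q>0$. By H\"older's
inequality, these symbols obey the usual rules for products.

\begin{Lem}\label{mom}
Under every tilt, $M_0/\tau$, $J_0/\tau^2$ and $R^2/J$ are $O^*(1)$. If
$\vartheta$ is regular, then also
\[
 \Xi:=(J-\rho^2-IT)/R=O^*(1),\qquad (\rho^2+IT)/J=1+o^*(1).
\]
\end{Lem}

\noindent{\bf Proof.}
Let $\chi$ belong to the sum of the Wiener chaoses of order at most $2$ over a
Gaussian space containing $W$. Then $\EE(\chi^2\mid U)$ is a non-negative
polynomial of degree at most $4$ in the standard normal vector
$\xi:=P_T^{-1/2}(U-u_0)$, with mean $\|\chi\|_2^2$. By equivalence of norms in
finite dimension, it is at most $C\|\chi\|_2^2(1+|U|)^4$. Hypercontractivity
\cite[Chapter 5]{Ja}, applied conditionally, gives
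$\EE(|\chi|^q\mid U)\leq C_q\EE(\chi^2\mid U)^{q/2}$. By \eqref{sb},
\[
 \EE\bigl((1+|U|)^{2q}\one_{\{\rho\leq x\}}\bigr)\leq C_q\PP(\rho\leq x),
 \qquad 0<x\leq\infty .
\]
Since $f_T(\rho)$ is almost surely a mixture of these indicators, we conclude
that
\begin{equation}\label{chaos}
 \EE^*|\chi|^q\leq C_q\|\chi\|_2^q .
\end{equation}
The assertions on $M_0$, $J_0$ and $\Xi$ follow from \eqref{MJ}--\eqref{L2b}.

Next we show that $\tau^2/J=O^*(1)$. Let $\Pi$ be the orthogonal projection of
$L^2[0,T]$ onto the span of the $N$ coordinates of $t\mapsto\ee^{-Bt}b$. Let
$\sigma_1\geq\sigma_2\geq\dots$ be the singular values of $K(1-\Pi)$. By
\eqref{Ydec}, given $U$, the process $Y$ is Gaussian with covariance operator
$K(1-\Pi)K^*$. Whatever its mean, we have
\[
 \EE(J^{-q}\mid U)
 =\frac1{\Gamma(q)}\int_0^\infty x^{q-1}\EE(\ee^{-xJ}\mid U)\,\dd x
 \leq\frac1{\Gamma(q)}\int_0^\infty x^{q-1}\prod_j(1+2x\sigma_j^2)^{-1/2}\,\dd x .
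\]
If $d=0$, then $\sigma_j\leq k_1$ and
$\sum_j\sigma_j^2\geq\|K\|_\HS^2-Nk_1^2\geq IT/2$. By concavity of the
logarithm, the product is at most $(1+2xk_1^2)^{-IT/(4k_1^2)}$, so the integral
is $O(T^{-q})$.

If $d\geq1$, then $T^{-d}K$ is unitarily equivalent to the operator on the
complex space $L^2[0,1]$ with kernel
$T^{1-d}k(T(t-s))\ee^{-\ii\omega_1T(t-s)}$. These kernels are uniformly
bounded. By \eqref{kcrit} and the Riemann--Lebesgue lemma, they converge weakly
to $\alpha_1(t-s)^{d-1}\one_{\{t>s\}}$, the kernel of an operator of infinite
rank. Compressing to finite-dimensional subspaces, we see that for each fixed
$j$ the $(j+N)$-th singular value of $K$ is at least $\tau/C_j$. Hence
$\sigma_j\geq\tau/C_j$. Taking $j>2q$, we find that the integral is
$O(\tau^{-2q})$.

Finally, \eqref{MJ} gives $R/\sqrt J\leq1+(\sqrt{J_0}+\tau)/\sqrt J=O^*(1)$.
In the regular case, $(\rho^2+IT)/J=1-(\Xi/R)(R^2/J)$ and $R\geq\tau\to\infty$.
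\proofend

\begin{Lem}\label{clt}
Fix a tilt. If $N\geq1$, then, on an extension of the probability space,
$V^\top\eta/\rho=Z_T+o^*(1)$, where $Z_T$ is standard normal and independent of
$U$. If $\vartheta$ is regular, then
\[
 \Delta:=(M+T\beta)/R
\]
is $O^*(1)$, and its law under $\PP^*$ converges to that of $Z$.
\end{Lem}

\noindent{\bf Proof.}
The coordinates of $e(t):=P_T^{-1/2}\ee^{-Bt}b$ are orthonormal in $L^2[0,T]$,
and $\xi=\int_0^Te\,\dd W$. Let $\xi'$ be a copy of $\xi$ independent of $W$.
Then $W'(t):=W(t)+(\xi'-\xi)^\top\int_0^te(s)\,\dd s$ is a Wiener process on
$[0,T]$ independent of $U$, both under $\PP$ and under $\PP^*$. Let $\eta'$ and
$M_0'$ be $\eta$ and $M_0$ computed from $W'$.

Since $\int_0^T|\ee^{B^\top(t-T)}c|\,|e(t)|\,\dd t\to0$, we have
$\|\eta-\eta'\|_2\to0$. The vector $\eta'$ has covariance $Q_T$. So, by
\eqref{chaos}, the first assertion holds with $Z_T:=V^\top\eta'/\rho$.

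Let $\vartheta$ be regular. The double integrals of the kernel of
$(1-\Pi)K(1-\Pi)$ with respect to $W$ and $W'$ coincide, and
$\|K-(1-\Pi)K(1-\Pi)\|_\HS\leq2\sqrt Nk_1$. Hence $\|M_0-M_0'\|_2=O(1)$, and
\[
 \Delta=\Delta'+o^*(1),\qquad\Delta':=(V^\top\eta'+M_0')/R=O^*(1).
\]
Given $U$, the variable $\Delta'$ is centred. By \eqref{planch}, its variance
is $(\rho^2+I^*T+O(1+\rho))/R^2$, which tends to $1$ uniformly in $U$.
Diagonalising the quadratic part, we may write it as
$\sum_j(\mu_j(Z_j^2-1)+\nu_jZ_j)$ with independent standard normal $Z_j$ and
$|\mu_j|\leq k_1/\tau$. The logarithm of its characteristic function at a fixed
point $t$ is therefore
$-\frac12t^2\sum_j(2\mu_j^2+\nu_j^2)(1+O(1/\tau))$, which tends to $-t^2/2$
uniformly in $U$.
\proofend

\begin{Lem}\label{far}
Let $A>0$. Under the $p$-tilt, $T^A/R=o^*(1)$ if $p<N$, and
$\PP^*(R\leq T^A)\to0$ if $p\leq N$.
\end{Lem}

\noindent{\bf Proof.}
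If $p<N$ and $q>0$, then $\EE^*R^{-q}=\psi_{p+q}/\psi_p$ decays exponentially
by \eqref{psiorder}. If $p=N$, then $R\geq\tau$ and
$\PP(R\leq x)\leq Cx^N\ee^{-ST}$ give
$\EE(R^{-N}\one_{\{R\leq T^A\}})\leq C\ee^{-ST}\log T$, whereas
$\psi_N\asymp T\ee^{-ST}$.
\proofend

We prove Theorem \ref{const} first, because it covers one case of
Theorem \ref{order}.

\medskip
\noindent{\bf Proof of Theorem \ref{const}.}
Put $S_n:=v_1+\dots+v_n$, so that $s_1\cdots s_n=\ee^{S_nT}$. We start from
$\psi_n=n\int_0^\infty x^{-n}\PP(R\leq x)\,\dd x/x$. Fix a small
$\varepsilon>0$ and consider the range
\begin{equation}\label{range}
 \ee^{(v_{n+1}+\varepsilon)T}\leq x\leq\ee^{(v_n-\varepsilon)T}.
\end{equation}
Put $\rho_n:=|(Q_T^{[n]})^{1/2}\ee^{B^{[n]}T}U^{[n]}|$. Then
$|R-\rho_n|\leq\tau+C\ee^{(v_{n+1}+\varepsilon/2)T}|U|$. This is $o(x)$ outside
the event $\{|U|>T\}$, whose probability is at most $C\ee^{-T^2/C}$. The
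condition $\rho_n\leq2x$ confines $U^{[n]}$ to an ellipsoid shrinking to the
origin. Multiplying volume by the density of $U^{[n]}$ at the origin, we get
\[
 \PP(R\leq x)\sim\frac{\kappa_n}{\Gamma(n/2+1)}\,x^n\ee^{-S_nT}
\]
uniformly in the range \eqref{range}, which has logarithmic length
$(v_n-v_{n+1}-2\varepsilon)T$. For all $x>0$, \eqref{sb} and $R\geq\tau$ give
\[
 x^{-n}\PP(R\leq x)\leq C\ee^{-S_nT}\min(1,\,s_n/x,\,x/s_{n+1}).
\]
So the other values of $x$ contribute at most
$C(\varepsilon T+\log T)\ee^{-S_nT}$, with $C$ independent of $\varepsilon$.
Letting $\varepsilon\downarrow0$ proves \eqref{gap}.

For $q>N$ and $\sigma>0$, a linear substitution and dominated convergence give
\begin{equation}\label{subst}
 \begin{aligned}
 T^{(q-N)/2}\ee^{ST}\,\EE(\rho^2+\sigma T)^{-q/2}
 &=\int_{\RR^N}\frac{\varphi_T(\sqrt T\ee^{-BT}Q_T^{-1/2}x)}
 {(\det Q_T)^{1/2}(|x|^2+\sigma)^{q/2}}\,\dd x\\
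 &\to\kappa_N\frac{\Gamma((q-N)/2)}{\Gamma(q/2)}\,\sigma^{(N-q)/2}.
 \end{aligned}
\end{equation}
With $q=p$ and $\sigma=I^*$, this is \eqref{psilarge}.

Now let $\vartheta$ be regular and $p\geq N$. We have
\begin{equation}\label{split}
 \hth_T-\vartheta=\frac{R\Delta}J-\frac{T\beta}J .
\end{equation}
The ratio $R^2/(\rho^2+IT)$ lies between two positive constants. If $p=N$, it
tends to $1$ in probability under the $p$-tilt, by Lemma \ref{far}. Hence
\eqref{tiltid} and Lemmas \ref{mom} and \ref{clt} show that
\begin{equation}\label{first}
 \EE|R\Delta/J|^p\asymp\psi_p,\qquad\text{and}\qquad
 \EE|R\Delta/J|^p\sim\gamma_p\psi_p\quad\text{if }p=N .
\end{equation}
Lemma \ref{mom}, applied with $f_T(\rho)=(\rho^2+IT)^{-p}$, gives
$\EE J^{-p}\sim\EE(\rho^2+IT)^{-p}$. If $\beta\ne0$, then \eqref{subst} with
$q=2p$ and $\sigma=I$ shows that $\EE|T\beta/J|^p$ is asymptotic to the last
term of \eqref{mlelarge}.

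If $p=N=1$, this term is $o(\psi_p)$. If $p>N$ or $p=N\geq3$, then $\psi_p$ is
negligible compared with it. In these cases \eqref{mlelarge} follows from
Minkowski's inequality. If $p=N=2$, both terms have order $T\ee^{-ST}$, and we
expand the square of \eqref{split}. Under the $3$-tilt, the mixed term is at
most
\[
 2T|\beta|\,\psi_3\,\EE^*(|\Delta|R^4/J^2)=O(T\psi_3)=O(\sqrt T\ee^{-ST})
\]
in modulus, which is negligible.
\proofend

\noindent{\bf Proof of Theorem \ref{order}.}
Relation \eqref{psiorder} is part of Lemma \ref{ball}. We work under the
$p$-tilt and study $R(\hth_T-\vartheta)=(M/R)(R^2/J)$.

If $p<N$, then \eqref{MJ} and Lemmas \ref{mom}--\ref{far} give successively
\[
 \rho/R=1+o^*(1),\quad \sqrt J/R=1+o^*(1),\quad R^2/J=1+o^*(1),\quad
 M/R=Z_T+o^*(1).
\]
By \eqref{tiltid}, this proves \eqref{small}.

Let $p\geq N$. For regular $\vartheta$, \eqref{large} follows from
\eqref{mlelarge} if $\beta\ne0$, and from \eqref{split} and \eqref{first} if
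$\beta=0$. Suppose that $d\geq1$. Then $T\leq\tau$, so
\[
 \chi:=(|M_0-T\beta|+\sqrt{J_0})/\tau=O^*(1).
\]
Hence $RM/J=O^*(1)$, which is the upper bound. For the lower bound we claim
that
\[
 \liminf\PP^*(\rho\geq L\tau)\geq L^{N-p}/C\qquad\text{for all }L\geq1,
\]
with $C$ independent of $L$. For $p=N$ this follows from Lemma \ref{far}. For
$p>N$ we have $\psi_p\asymp\tau^{N-p}\ee^{-ST}$, while \eqref{sb} gives
$\PP(L\tau\leq\rho\leq C_1L\tau)\geq(L\tau)^N\ee^{-ST}$ for a large constant
$C_1$ independent of $L$. This proves the claim.

By Lemma \ref{clt} and Markov's inequality, the event
\[
 \{\rho\geq L\tau,\ |V^\top\eta|\geq\rho/2,\ \chi\leq L/4\}
\]
has $\PP^*$-probability at least $\PP(|Z|\geq1)L^{N-p}/C-C_qL^{-q}-o(1)$. For
$q>p-N$ and a fixed large $L$, this is bounded away from $0$. On this event
$|M|\geq\rho/4$ and $J\leq2\rho^2$, so $|RM/J|\geq1/8$. This proves
\eqref{large}. Relation \eqref{exponent} follows from
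\eqref{psiorder}--\eqref{large}.
\proofend

For the last two proofs, let $\vartheta$ be regular, and put
\[
 \cL_T(w):=(\ell_T+TS)(\vartheta+w/R)-(\ell_T+TS)(\vartheta),\qquad w\in\RR .
\]
By the definitions of $\Delta$, $\Xi$ and $D$,
\begin{equation}\label{exact}
 \cL_T(w)=w\Delta-\frac{w^2\Xi}{2R}
 -\Bigl[\frac{w^2\rho^2}{2R^2}+TD(w/R)\Bigr].
\end{equation}
For bounded $w$, the bracket equals $w^2/2+O(T^{-1/2})$ by Lemma \ref{bode}.
Hence, for every tilt and every $L>0$,
\begin{equation}\label{LAN}
 \sup_{|w|\leq L}\bigl|\cL_T(w)-w\Delta+w^2/2\bigr|=o^*(1).
\end{equation}

\noindent{\bf Proof of Theorem \ref{lower}.}
Call $\vartheta$ \emph{good} if it is regular and its unstable roots are
simple. A multiple unstable root is a critical point of $F$, so the good points
form an open set with countable complement. By inner regularity, we may assume
that $E$ is a compact set of good points.

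\emph{Step 1: dependence of $\psi_p$ on the parameter.} Let $\vartheta$ be
good. Put $\epsilon_T:=T^{-1/4}$ if $p>N$, and $\epsilon_T:=T^{-2}$ if
$p\leq N$. We show that, uniformly in $|\theta-\vartheta|\leq\epsilon_T$,
\begin{equation}\label{reg}
 \psi_{p,T}(\vartheta)/\psi_{p,T}(\theta)
 =\exp\bigl(T(S(\theta)-S(\vartheta))+o(1)\bigr).
\end{equation}
Near $\vartheta$, the number $N$ is constant and the unstable roots are smooth
functions of $\theta$. We may build $B=B_\theta$ from the blocks $\lambda$, for
real roots, and
$\bigl(\begin{smallmatrix}\Re\lambda&-\Im\lambda\\
\Im\lambda&\Re\lambda\end{smallmatrix}\bigr)$, for conjugate pairs, with $b$
and $c$ continuous in $\theta$. The matrices $B_\theta$ then commute with each
other. As $T\to\infty$ and $\theta\to\vartheta$ jointly, $P_T$, $Q_T$, $u_0$
and $I^*$ converge to the values of $P$, $Q$, $u_0$ and $I^*$ at $\vartheta$.

If $p>N$, the convergence in \eqref{subst} therefore holds jointly, which gives
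\eqref{reg}. (For $N=0$, simply $\psi_p=(I^*T)^{-p/2}$.) If $p\leq N$, then
$T(S(\theta)-S(\vartheta))\to0$, and $\ee^{B_\theta T}\ee^{-B_\vartheta T}$
tends to the identity matrix. So passing from $\vartheta$ to $\theta$ changes
$\rho(u)^2+\tau^2$ by a factor $1+o(1)$, uniformly in $u$. It changes
$\varphi_T(u)$ by at most $o(1)\ee^{-|u|^2/C}$. By \eqref{sb}, the integral of
$(\rho(u)^2+\tau^2)^{-p/2}\ee^{-|u|^2/C}$ is $O(\psi_p)$. This proves
\eqref{reg}.

\emph{Step 2: localisation.} Fix $L>1$. For a given observation, put
\[
 \pi(\theta):=\one_E(\theta)\,\ee^{\ell_T(\theta)}/\psi_{p,T}(\theta),\qquad
 l:=L^2/\sqrt J,
\]
and, with $0/0:=0$,
\[
 m(t):=\frac{\inf_{x\in\RR}\int_{t-l}^{t+l}|x-\theta|^p\pi(\theta)\,\dd\theta}
 {\int_{t-l}^{t+l}\pi(\theta)\,\dd\theta},\qquad
 \overline m(\theta):=\frac1{2l}\int_{\theta-l}^{\theta+l}m(t)\,\dd t .
\]
By Fubini's theorem,
\[
 \int_\RR|\check\vartheta_T-\theta|^p\pi(\theta)\,\dd\theta
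 \geq\frac1{2l}\int_\RR m(t)\int_{t-l}^{t+l}\pi(\theta)\,\dd\theta\,\dd t
 =\int_\RR\overline m(\theta)\pi(\theta)\,\dd\theta .
\]
Integration with respect to $\PP_0$ gives
\begin{equation}\label{bayes}
 \int_E\frac{\EE_\theta|\check\vartheta_T-\theta|^p}{\psi_{p,T}(\theta)}\,\dd\theta
 \geq\int_E\EE^*_\vartheta\bigl(R^p\,\overline m(\vartheta)\bigr)\,\dd\vartheta,
\end{equation}
where $R$ and the $p$-tilt are those belonging to $\vartheta$.

\emph{Step 3: the limit.} Let $\vartheta\in E$ be a Lebesgue density point of
$E$. We have $R\epsilon_T\to\infty$ in $\PP^*$-probability, by $R\geq\tau$ if
$p>N$ and by Lemma \ref{far} otherwise. So \eqref{reg} and \eqref{LAN} give
\[
 \pi(\vartheta+w/R)/\pi(\vartheta)
 =\one_E(\vartheta+w/R)\exp\bigl(w\Delta-w^2/2+o(1)\bigr)
\]
uniformly for bounded $w$, where $o(1)$ now refers to $\PP^*$-probability.
Since $R\geq\tau\to\infty$, the indicator tends to $1$ in $L^1(\dd w)$ on
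bounded intervals, uniformly in $R$. By Lemma \ref{mom}, we have
$L^2/C\leq Rl\leq CL^2$ with $\PP^*$-probability tending to $1$. Here $C$
depends only on $I^*/I$, so it can be chosen independent of $L$ and of
$\vartheta\in E$.

Suppose in addition that $|\Delta|\leq L$. For all
$t\in[\vartheta-l,\vartheta+l]$ except a fraction of at most $2C/L$, the window
$[t-l,t+l]$, written in the variable $w$, contains $[\Delta-L,\Delta+L]$.
Restrict the numerator of $m(t)$ to this interval, and bound the denominator by
the Gaussian integral over $\RR$. Uniformly in these $t$, we obtain
\[
 R^pm(t)\geq\inf_{|x|\leq L}\EE\bigl(|Z-x|^p\one_{\{|Z|\leq L\}}\bigr)-o(1)
 =\EE\bigl(|Z|^p\one_{\{|Z|\leq L\}}\bigr)-o(1).
\]
The equality holds because the truncated normal density is symmetric and
unimodal. By Lemma \ref{clt},
\[
 \liminf\EE^*_\vartheta\bigl(R^p\,\overline m(\vartheta)\bigr)
 \geq(1-2C/L)\,\PP(|Z|\leq L)\,\EE\bigl(|Z|^p\one_{\{|Z|\leq L\}}\bigr).
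\]
It remains to apply Fatou's lemma in \eqref{bayes} and to let $L\to\infty$.
\proofend

\noindent{\bf Proof of Theorem \ref{eff}.}
We work under the $p$-tilt. Put $\delta:=\tth_T-\vartheta$ and
$\widetilde w:=R\delta$. Then $\widetilde w$ maximises $\cL_T$, so
$\cL_T(\widetilde w)\geq\cL_T(0)=0$. By the last assertion of Lemma \ref{bode},
there is $\varepsilon>0$ such that the bracket in \eqref{exact} is at least
$\varepsilon w^2$ for all $w\in\RR$. If $|\Xi|\leq\varepsilon R$, it follows
that $|\widetilde w|\leq2|\Delta|/\varepsilon$.

In any case, Lemma \ref{bode} gives
\[
 0\leq\cL_T(\widetilde w)\leq\delta R\Delta-\tfrac12\delta^2J+CT|\delta|^{3/2},
\]
whence $|\delta|\leq4R|\Delta|/J+(4CT/J)^2$. We use this when
$R<|\Xi|/\varepsilon$. Combining the two cases,
\[
 |\widetilde w|\leq\frac{2|\Delta|}\varepsilon+4|\Delta|\frac{R^2}J
 +\frac{|\Xi|}\varepsilon\Bigl(\frac{4CT}J\Bigr)^2=O^*(1)
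\]
by Lemmas \ref{mom} and \ref{clt}, since $T\leq R^2/I^*$.

On the event $\{|\widetilde w|\leq L,\ |\Delta|\leq L\}$, the inequality
$\cL_T(\widetilde w)\geq\cL_T(\Delta)$ shows that $(\widetilde w-\Delta)^2$ is
at most four times the supremum in \eqref{LAN}. Hence
$\widetilde w-\Delta\to0$ in $\PP^*$-probability. By Lemma \ref{clt} and
uniform integrability, $\EE^*|\widetilde w|^p\to\gamma_p$. In view of
\eqref{tiltid}, this is the assertion.
\proofend

\end{document}
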